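# On the Optimal Cost of Solving Equations with a Potential Smooth Part and a Nondifferentiable Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an equation $F(x)=0$ in a real Hilbert space, where $F$ differs from a smooth operator $G$ by a Lipschitz term with constant $0<M<1$. We impose the conditions used for the modified Newton method, with Lipschitz constant $K$, center–Lipschitz constant $L$ and initial residual $\eta$. We also assume that $G'(x_0)^{-1}G'(x)$ is self-adjoint. Throughout the solvability region $2L\eta\le(1-M)^2$, we determine the worst-case number of evaluations needed to reach a small relative error $\varepsilon$ in infinite dimension. Up to factors depending only on $M$, it is
$$\Gamma\ln\Big(1+\frac1{\Gamma\varepsilon\sqrt{\ln(1/\varepsilon)}}\Big),\qquad \Gamma=\min\Big\{\frac KL,\ \Big(1-\frac{2L\eta}{(1-M)^2}\Big)^{-1/2}\Big\}.$$
The lower bound holds even for randomized methods that know $G$. On the boundary of the region, the modified Newton method can require order $1/\varepsilon$ steps, whereas the optimal cost is logarithmic in $1/\varepsilon$ for each finite $K$.

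**AMS Subject Classification Codes:** 65J15, 65Y20, 47J25

**Key Words:** Modified Newton Method, Hilbert Space, Potential Operator, Center–Lipschitz Condition, Lower Bound.

## 1. Introduction

Let $\mathcal X$ be a real Hilbert space and $\mathcal Y$ a Banach space. We ask how many evaluations of a continuous operator $F$, acting from a subset of $\mathcal X$ into $\mathcal Y$, are needed to approximate a solution $x^\star$ of
$$F(x)=0.\tag{1.1}$$

If $F$ is not differentiable but is close to a continuously differentiable operator $G$, one may use the modified Newton method
$$x_{n+1}=x_n-G'(x_n)^{-1}F(x_n).\tag{1.2}$$
Argyros [1] analyzes (1.2) assuming that $G'(x_0)$ is invertible and that
$$\|G'(x_0)^{-1}F(x_0)\|\le\eta,\tag{1.3}$$
$$\|G'(x_0)^{-1}((F-G)(x)-(F-G)(y))\|\le M\|x-y\|,\tag{1.4}$$
$$\|G'(x_0)^{-1}(G'(x)-G'(y))\|\le K\|x-y\|,\tag{1.5}$$
$$\|G'(x_0)^{-1}(G'(x)-G'(x_0))\|\le L\|x-x_0\|.\tag{1.6}$$
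The constant $L\le K$ is used there to refine the convergence condition and the error estimates of Lai and Wu [6]. Related majorant results appear in [2], [4], [10], [12].

These hypotheses can guarantee a solution only when $2L\eta\le(1-M)^2$. At equality, with $0<M<1$, method (1.2) can need order $1/\varepsilon$ steps to reach accuracy $\varepsilon$, even on the real line (Example 1). No refinement of a majorizing sequence can change this.

We determine how much better an *arbitrary* method can do when the smooth part is potential, in the sense that
$$G'(x_0)^{-1}G'(x)\ \text{ is self-adjoint}.\tag{1.7}$$
This holds, in the energy inner product, when $G$ is the derivative of a functional whose second derivative at $x_0$ is coercive. No symmetry is required of $F-G$. For $2L\eta=(1-M)^2$, fixed $M\in(0,1)$ and infinite-dimensional $\mathcal X$, the results are as follows.

- For fixed finite $K$, the optimal cost as $\varepsilon\to0$ has order $(K/L)\ln(1/\varepsilon)$. Thus the ratio $K/L$ emphasized in [1] acts as the condition number of the problem.
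- If (1.5) is dropped, the optimal cost has order $1/\big(\varepsilon\sqrt{\ln(1/\varepsilon)}\big)$.

Theorem 1 also gives the transition between these two orders and the dependence on $\eta$.

The closest lower bounds known to me concern contractive and nonexpansive maps with a prescribed Lipschitz constant; see Sikorski [9], Park and Ryu [8], and Jang and Ryu [5]. They do not involve the structure (1.5)–(1.7). Lemma 7 below uses the hidden chain technique of Nemirovsky and Yudin [7], with randomization and thresholds as in Woodworth and Srebro [11]. The separation of one scalar variable in Section 3 is in the spirit of the Lyapunov–Schmidt reduction. The main new ingredients are the inequality of Lemma 3 and the potential of Lemma 8, which together produce the factor $\sqrt{\ln(1/\varepsilon)}$.

## 2. Semilocal estimates using the symmetry of the derivative

Let $\eta>0$, $0<L\le K\le\infty$ and $2L\eta\le(1-M)^2$. The value $K=\infty$ means that (1.5) is omitted. Set
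$$R=\frac{1-M}L,\qquad \Delta=\sqrt{1-\frac{2L\eta}{(1-M)^2}},\qquad r^\star=(1-\Delta)R,\qquad \kappa=\frac KL,$$
$$\Gamma=\min\{\kappa,1/\Delta\},\qquad \Lambda=\frac1{\varepsilon\sqrt{\ln(1/\varepsilon)}},\qquad \Psi(t)=t\ln(1+\Lambda/t),\qquad \Psi(\infty)=\Lambda .$$
The function $\Psi$ is increasing and concave, and
$$(\ln2)\min\{t,\Lambda\}\le\Psi(t)\le\Lambda.\tag{2.1}$$

A *problem* is a pair $(F,G)$, with $G$ continuously Fréchet differentiable, that satisfies (1.3)–(1.7) on the closed ball $\overline U(x_0,R)$. By Lemma 2 it has exactly one solution $x^\star$ in this ball, and $\|x^\star-x_0\|\le r^\star$. A *method* knows $x_0,\eta,M,L,K$ and chooses points adaptively. An *evaluation* at $x$ returns $G'(x_0)^{-1}F(x)$.

**Theorem 1.** *Let $0<M<1$. There are $c,C,\varepsilon_0>0$, depending only on $M$, such that the following hold for all $\eta,L,K$ as above and all $0<\varepsilon\le\varepsilon_0$.*

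*(a) There is a deterministic method which, for every problem, finds $x$ with $\|x-x^\star\|\le\varepsilon r^\star$ using at most $C\Psi(\Gamma)$ evaluations.*

*(b) Let $\mathcal X=\mathcal Y$ be infinite-dimensional. Suppose a randomized method uses at most $n$ evaluations and attains this accuracy with probability at least $1/2$ for every problem. Then $n\ge c\Psi(\Gamma)$. This remains true if $G$ is given to the method, each evaluation reveals the germ of $F$ at the chosen point, and the hypotheses are required on all of $\mathcal X$.*

Parts (a) and (b) are proved in Sections 3 and 4. From now on, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

Put $\mu=1-M$. Replace $F$ by $R^{-1}G'(x_0)^{-1}F(x_0+Rx)$, and transform $G-G(x_0)$ in the same way. The problem is then posed on the closed unit ball $\mathbb B$, with
$$F=I-T,\qquad T=H+\mu N,\qquad G=I-\mu N.$$
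Here $H$ is $M$-Lipschitz, $N'$ is $\kappa$-Lipschitz, and
$$\|H(0)\|\le\eta_0:=\tfrac\mu2(1-\Delta^2),\qquad N(0)=0,\qquad \|N'(x)\|\le\|x\|.\tag{2.2}$$
Condition (1.7) says that $N=\nabla\psi$ for a $C^2$ function $\psi$. Conversely, every such pair $(H,N)$ gives a problem. The required accuracy becomes $\varepsilon(1-\Delta)$.

Define the self-adjoint operators
$$A(x)=\|x\|I-N'(x),\qquad B(x)=I-N'(x).$$
They satisfy $0\le A\le B\le2I$.

**Lemma 2.** *The map $T$ is a nonexpansive self-map of $\mathbb B$ with a unique fixed point $x^\star$. Write $\rho=\|x^\star\|=1-z$. Then $z\ge\Delta$ and*
$$\|T(x)-x^\star\|\le(1-\mu z/2)\|x-x^\star\|\qquad(x\in\mathbb B).\tag{2.3}$$
*If $z\le1/10$, the unit vectors $\xi=x^\star/\rho$ and $e=H(0)/\|H(0)\|$ are defined, and*
$$\int_0^\rho\langle A(t\xi)\xi,\xi\rangle\,dt\le\frac{z^2}2,\qquad \|e-\xi\|\le\sqrt2\,z,\qquad z\le1-\langle x^\star,e\rangle\le2z.\tag{2.4}$$
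*These assertions do not require (1.7).*

*Proof.* By (2.2), $\|T(x)\|\le\eta_0+M\|x\|+\mu\|x\|^2/2$. Hence $T$ preserves both $\mathbb B$ and the ball of radius $1-\Delta$. Also,
$$\|T(x)-T(y)\|\le\Big(M+\mu\int_0^1\|y+s(x-y)\|\,ds\Big)\|x-y\|.$$
A nonexpansive self-map of a closed ball in Hilbert space has a fixed point [3], so there is one of norm at most $1-\Delta$. The integral is less than $1$ when $x\ne y$, which gives uniqueness. It is at most $(\|x\|+\|y\|)/2$, which gives (2.3).

Taking the inner product of $x^\star=T(x^\star)$ with $\xi$ yields
$$\Big(\frac\mu2-\langle H(0),\xi\rangle\Big)+\mu\int_0^\rho\langle A(t\xi)\xi,\xi\rangle\,dt\le\frac\mu2+M\rho+\frac{\mu\rho^2}2-\rho=\frac{\mu z^2}2 .$$
Both terms on the left are nonnegative. We obtain the integral bound and $\langle e,\xi\rangle\ge1-z^2$, from which the rest of (2.4) follows. □

For the rest of this section assume $z\le1/10$. Given $x\in\mathbb B$, write
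$$h=x-x^\star,\qquad \sigma=\langle h,\xi\rangle,\qquad \delta=\|h-\sigma\xi\|,$$
$$\mathcal E(x)=\int_0^1\langle B(x^\star+sh)h,h\rangle\,ds,\qquad \zeta=\int_0^1(1-\|x^\star+sh\|)\,ds.$$
Since $H$ is $M$-Lipschitz and $A\ge0$,
$$\langle F(x),h\rangle\ge\mu\,\mathcal E(x),\qquad \mathcal E(x)\ge\zeta\|h\|^2.\tag{2.5}$$
Integrating the inequality $1-r\ge(1-r^2)/2$ along the segment gives
$$12\zeta\ge3(1-\rho^2)+3(1-\|x\|^2)+\|h\|^2 .$$
Using $2\rho\sigma=\|x\|^2-\rho^2-\|h\|^2$ and (2.4), we deduce
$$\|h\|^2\le12\zeta,\qquad z+|\sigma|+\big(1-\langle x,e\rangle\big)\le C\zeta.\tag{2.6}$$

The factor $\zeta$ in (2.5) degenerates near the unit sphere. Symmetry gives a stronger estimate in the directions orthogonal to $\xi$.

**Lemma 3.** *For every $x\in\mathbb B$ with $\delta>0$, and regardless of $\kappa$,*
$$\mathcal E(x)\ge c\,\delta^2\exp(-Cz^2/\delta^2).\tag{2.7}$$

*Proof.* Since $\mathcal E(x^\star+h/20)\le\mathcal E(x)$, it suffices to treat $\|h\|\le1/10$. Write $h=\sigma\xi+\delta\nu$, and put
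$$w=\mathcal E(x)/\delta^2,\qquad J=1+z^2/\delta^2.$$
By (2.5) and (2.6), $w\ge\|h\|^2/12>0$. We may assume $w\le1/4$.

*Step 1: a convex function.* Let $\Omega$ be the planar convex set of points $p=b\xi+y\nu\in\mathbb B$ with $b\ge1/4$ and $0\le y\le\delta$. It contains
$$p(t,s)=x^\star-t\xi+sh\qquad(0\le t\le\tfrac12,\ 0\le s\le1).$$
On $\Omega$ we have $\|p\|-b\le2\delta^2$. Define
$$\chi(p)=\tfrac12\|p\|^2-\psi(p)-\tfrac16(1-b)^3+\delta^2b^2+\ell(p),$$
where the affine function $\ell$ makes $\chi$ and its gradient vanish at $x^\star$. For $v=v_1\xi+v_2\nu$,
$$\begin{aligned}\chi''(v,v)&=\langle Bv,v\rangle-(1-b-2\delta^2)v_1^2\\&=\langle Av,v\rangle+(1-\|p\|)v_2^2+(b+2\delta^2-\|p\|)v_1^2 .\end{aligned}$$
Hence $0\le\langle Av,v\rangle\le\chi''(v,v)\le3\|v\|^2$. In particular, $\chi$ is convex and nonnegative.

Set $\Phi(t,s)=\delta^{-2}\chi(p(t,s))$. Integrating $\chi''(h,h)$ along $[x^\star,x]$ gives
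$$\Phi(0,s)\le w+2\|h\|^2\le25w.$$

By (2.4), the integral of $\chi''(\xi,\xi)$ along $[\xi/4,x^\star]$ is at most $2J\delta^2$. For $1/4\le b\le\rho$, it follows that $\chi(b\xi)\le2J\delta^2$. The Cauchy–Schwarz inequality also gives $|\partial_\nu\chi(b\xi)|\le\sqrt{6J}\,\delta$. The $b$-coordinate of $p(1/2,s)$ lies in this range, so Taylor's formula in the direction $\nu$ yields
$$\Phi(\tfrac12,s)\le2J+\sqrt{6J}+\tfrac32\le6J.$$

Since $\Phi$ is nonnegative and convex in $t$,
$$\Phi(w,s)\le37Jw,\qquad \Phi_t(w,s)\ge-25,\qquad \Phi_t(\tfrac14,s)\le24J.\tag{2.8}$$
Consequently,
$$\int_w^{1/4}\langle A(p(t,s))\xi,\xi\rangle\,dt\le49J\delta^2\qquad(0\le s\le1).\tag{2.9}$$

*Step 2: a differential inequality.* Let $k(s)=30s^2(1-s)^2$. Then $\int_0^1k=1$ and $k'^2\le120k$. With $p=p(t,s)$, put
$$W(t)=\delta^{-2}\int_0^1k\,\langle A(p)h,h\rangle\,ds\ \ge0.$$
Integration by parts gives
$$\delta^2W=\|h\|^2\int_0^1k\,\|p\|\,ds+\int_0^1k'\,\langle N(p),h\rangle\,ds,$$
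so $W$ is $C^1$. Differentiate in $t$, substitute $N'=\|p\|I-A$, and integrate the term containing $k'\|p\|$ by parts. Since
$$\|h\|^2\langle p,\xi\rangle-\sigma\langle p,h\rangle=(\rho-t)\delta^2,$$
the result is
$$W'+m=\delta^{-2}\int_0^1k'\,\langle A(p)\xi,h\rangle\,ds,\qquad m(t)=\int_0^1k\,\frac{\rho-t}{\|p\|}\,ds.$$
For $t\le1/4$ we have $m\ge1/2$. Because $A$ is self-adjoint and nonnegative, the Cauchy–Schwarz inequality gives
$$(W'+m)^2\le WE,\qquad E(t)=120\,\delta^{-2}\int_0^1\langle A(p)\xi,\xi\rangle\,ds.$$

Let $V=W+t/4$. Wherever $V'>0$, we have $(W'+m)^2\ge(V'+\frac14)^2\ge V'$. Thus $V'\le VE$ on $[w,1/4]$, and (2.9) implies
$$\tfrac1{16}\le V(\tfrac14)\le V(w)\,e^{CJ}.$$
Finally, by (2.8),
$$W(w)\le\int_0^1k\,\Phi_{ss}(w,s)\,ds=\int_0^1k''\,\Phi(w,s)\,ds\le CJw.$$
Therefore $w\ge cJ^{-1}e^{-CJ}$, which proves (2.7). □

When $\kappa z$ is small, the Lipschitz condition extends the estimate to small $\delta$.

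**Lemma 4.** *There is $c_1\in(0,1/10]$ such that, if $\kappa<\infty$ and $\kappa z\le c_1$, then $\mathcal E(x)\ge c\,\kappa^{-1/2}\delta^2$ for all $x\in\mathbb B$.*

*Proof.* By Lemma 3, there is $c_2>0$ such that $\mathcal E\ge c_2\delta^2$ whenever $\delta\ge z$. Let $\nu\perp\xi$ be a unit vector and let $d=c_1/\kappa\ge z$. Applying this bound at $\sqrt{\rho^2-d^2}\,\xi+d\nu$ gives
$$c_2\le\langle B(x^\star)\nu,\nu\rangle+C\kappa d.$$
For $c_1$ small enough we obtain, for all such $\nu$,
$$\langle B(y)\nu,\nu\rangle\ge c_2/2\qquad(y\in\mathbb B,\ \|y-x^\star\|\le c_1/\kappa).\tag{2.10}$$

Put $\theta=c_3\kappa^{-1/2}$, with $c_3>0$ small. If $\delta\ge z$ or $\zeta\ge\theta$, the assertion follows from Lemma 3 or (2.5). Otherwise $0<\zeta<\theta$, and $\|h\|\le z+|\sigma|\le C\zeta$. By (2.4),
$$\int_0^{\theta\zeta}\langle B(x^\star-t\xi)\xi,\xi\rangle\,dt\le\tfrac12(z+\theta\zeta)^2\le C\zeta^2.$$
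Since $B^2\le2B$, some point $y'$ within distance $\theta\zeta$ of $x^\star$ satisfies $\|B(y')\xi\|^2\le C\zeta/\theta$.

Let $y=x^\star+sh$ with $0\le s\le\theta$. Then $\|y-x^\star\|\le C\theta^2$, so (2.10) applies if $c_3$ is small. Moreover, $\kappa^2\theta^3\zeta\le1$, and hence
$$\|B(y)\xi\|^2\le C\zeta/\theta+C\kappa^2\theta^2\zeta^2\le C\zeta/\theta.$$
It follows that
$$\langle B(y)h,h\rangle\ge\tfrac12c_2\delta^2-2|\sigma|\delta\|B(y)\xi\|\ge\tfrac14c_2\delta^2-C\sigma^2\zeta/\theta.$$
Integrating over $[0,\theta]$ and using (2.5), we get $\mathcal E\ge c\,\theta\delta^2-C\mathcal E$, which is the assertion. □

## 3. An upper bound using bisection

Let $z_0=\exp(-17)$, and assume for now that $z\le z_0$. One evaluation at $0$ provides $e$. Write $x=ae+u$ and $x^\star=a^\star e+u^\star$, with $u,u^\star\perp e$. Let $P$ be the orthogonal projection onto $e^\perp$, and let $\Pi$ be the metric projection onto $\mathbb B$. Extend $F$ to $\mathcal X$ by
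$$\widehat F(x)=x-T(\Pi x).$$
A value of $\widehat F$ costs one evaluation.

**Lemma 5.** *There is $c_0>0$ such that, for all $0\le a\le1$ and $u\perp e$,*
$$\langle\widehat F(x),x-x^\star\rangle\ge\tfrac14\|\widehat F(x)\|^2+c_0(1-a)(a-a^\star)^2+\omega\big(\|u-u^\star\|^2-\delta_0^2\big).\tag{3.1}$$
*The following choices are valid:*

1. *$\omega=0$;*
2. *$\omega=cZ^{1/2}$ and $\delta_0=C\phi(Z)$, whenever $Z>0$ and $z\le Z\le2z_0$, where $\phi(Z)=Z/\sqrt{\ln(1/Z)}$;*
3. *$\omega=c\kappa^{-1/2}$ and $\delta_0=0$, whenever $\kappa<\infty$ and $\kappa z\le c_1$.*

*Proof.* Since $T\circ\Pi$ is nonexpansive,
$$\langle\widehat F(x),x-x^\star\rangle\ge\tfrac12\|\widehat F(x)\|^2.\tag{3.2}$$
Put $y=\Pi x$ and $v=x-y$. Then $\widehat F(x)=F(y)+v$ and $\langle v,y-x^\star\rangle\ge0$. Also $\langle F(y),v\rangle\ge-\frac13\|F(y)\|^2-\frac34\|v\|^2$. Using (3.2) at $y$, and then (2.5), we obtain
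$$\langle\widehat F(x),x-x^\star\rangle\ge\tfrac13\langle F(y),y-x^\star\rangle+\tfrac14\|v\|^2\ge cS,\qquad S:=\mathcal E(y)+\|v\|^2.\tag{3.3}$$

Let $\delta$ refer to the point $y$. Since $\langle y,e\rangle\le a$, estimates (2.4)–(2.6) give
$$(1-a)(a-a^\star)^2\le CS,\qquad \|u-u^\star\|^2\le3\delta^2+CS.$$
In case 2, the exponential in (2.7) is at least $Z^{1/2}$ when $\delta\ge C\phi(Z)$. Hence, for every $\delta$,
$$\mathcal E(y)\ge cZ^{1/2}\big(\delta^2-C^2\phi(Z)^2\big).$$
In case 3 we use Lemma 4 instead. Averaging (3.2) and (3.3) now gives (3.1) in all cases. □

We may take $\omega\le1/2$. For fixed $a\in[0,1]$, consider the iteration
$$u_{j+1}=u_j-\tfrac12P\widehat F(ae+u_j),\qquad f_j=\langle\widehat F(ae+u_j),e\rangle.\tag{3.4}$$
Note that $|f_j|\le2$. With $D_j=\|u_j-u^\star\|^2$ and $d=a-a^\star$, inequality (3.1) gives
$$D_{j+1}\le(1-\omega)D_j+\omega\delta_0^2+f_jd-c_0(1-a)d^2.\tag{3.5}$$

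**Lemma 6.** *(i) Suppose (3.1) holds with known $\omega>0$ and $\delta_0$. Given $\beta>0$ with $\beta\ge4\delta_0$, one can find $u$ with $\|u-u^\star\|\le\beta$ using at most $C\omega^{-1}\ln(2+1/(\omega\beta))$ evaluations.*

*(ii) Suppose $\|u-u^\star\|\le\beta$ and $a^\star\in[a-\alpha,a+\alpha]\subseteq[0,1]$. Then one of the two outer quarters of this interval can be discarded after at most $1+C\beta^2/((1-a)\alpha^2)$ evaluations.*

*Proof.* (i) Maintain an interval $[a-\alpha,a+\alpha]$ containing $a^\star$, a vector $u$, and a bound $r\ge\|u-u^\star\|$. Start with $[0,1]$, $u=0$ and $r=1$.

While $r>\beta$, perform $m=\lceil3/\omega\rceil$ steps of (3.4) from $u$, and compute $\bar f=\sum_{j<m}(1-\omega)^{m-1-j}f_j$. By (3.5),
$$0\le D_m\le r^2/16+\delta_0^2+\bar fd\le r^2/8+\bar fd.$$
There are two cases.

- If $|\bar f|\alpha\le r^2/4$, replace $u$ by $u_m$ and $r^2$ by $3r^2/8$.
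- Otherwise $d\operatorname{sgn}\bar f\ge-\alpha/2$. Discard the outer quarter which this excludes, and keep $u$ and $r$.

The first case occurs at most $C\ln(2+1/\beta)$ times. Since $|\bar f|\le2/\omega$, the second occurs only while $\alpha>\omega\beta^2/8$. This gives the stated count.

(ii) Perform $m$ steps of (3.4), where $m$ is the least integer exceeding $4\beta^2/(c_0(1-a)\alpha^2)$. Summing (3.5) with $\omega=0$ gives
$$0\le\beta^2+d\sum_{j<m}f_j-mc_0(1-a)d^2.$$
If $|d|\ge\alpha/2$, this forces $d\sum f_j>0$. The sign of the sum therefore excludes an outer quarter. □

*Proof of Theorem 1(a).* If $\Delta>1/2$, then (2.3) shows that $C\ln(1/\varepsilon)\le C\Psi(1)$ iterations of $T$ from $0$ suffice.

Let $\Delta\le1/2$. It is enough to reach error $C\varepsilon$, because rescaling $\varepsilon$ by a constant changes $\Psi(\Gamma)$ by a bounded factor. Suppose first that $z\le z_0$.

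*The method.* Start with the interval $[1-2z_0,1]$, which contains $a^\star$ by (2.4). For the current interval $[a-\alpha,a+\alpha]$, put $Z=1-a+\alpha$. Then
$$\max\{z,2\alpha\}\le Z\le2z+2\alpha,\qquad 1-a\ge Z/2.\tag{3.6}$$
Repeat the following steps.

1. If $\kappa\le\Lambda$ and $\kappa Z\le c_1$, exit to (A).
2. Use Lemma 5(2) and Lemma 6(i) to find $u$ with $\|u-u^\star\|\le C\phi(Z)$.
3. If $\alpha\le\max\{\varepsilon,\phi(Z)\}$, exit to (B). Otherwise shorten the interval by Lemma 6(ii).

Whenever step 2 is reached, we have $Z\ge\Delta$, and either $\kappa>\Lambda$ or $1/Z<\kappa/c_1$. By (2.1) and concavity,
$$\Psi(1/Z)\le C\Psi(\Gamma).\tag{3.7}$$

*Cost of the loop.* Put
$$t(\alpha)=\frac{z+\alpha}{\alpha^2\ln(1/\alpha)}.$$
Step 2 costs at most $CZ^{-1/2}\ln(1/Z)\le C\alpha^{-3/4}\le Ct(\alpha)$. A shortening occurs only if $\alpha>\phi(Z)\ge Z^2$. By (3.6), it costs at most
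$$1+\frac{CZ}{\alpha^2\ln(1/Z)}\le Ct(\alpha).$$
Each shortening multiplies $\alpha$ by $3/4$, and $\sqrt\alpha\,t(\alpha)$ is decreasing in $\alpha$ on the relevant range. Thus the loop costs at most $C+Ct(\alpha)$, where $\alpha$ and $Z$ now refer to the last shortening, if there is one. At that step $\max\{\varepsilon,\phi(Z)\}<\alpha\le Z$. Therefore
$$\frac1{\alpha\sqrt{\ln(1/\alpha)}}\le\min\{1/Z,\Lambda\},\qquad t(\alpha)\le2\min\{1/Z,\Lambda\}.$$
By (2.1) and (3.7), the loop costs at most $C\Psi(\Gamma)$.

*Exit (A).* Here $\kappa z\le c_1$, so $\Gamma=\kappa\le\Lambda$. Use Lemma 5(3) and Lemma 6(i) with $\beta=\varepsilon^2$. Then apply Lemma 6(ii) until $\alpha\le\varepsilon$. Each application has bounded cost, since $1-a\ge\alpha$. The point $ae+u$ has error at most $2\varepsilon$, and the cost is at most
$$C\sqrt\kappa\,\ln(1/\varepsilon)\le C\sqrt\kappa\,\big(\ln\kappa+\ln(1+\Lambda/\kappa)\big)\le C\Psi(\kappa).$$

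*Exit (B).* The point $\Pi(ae+u)$ has error at most $C\max\{\varepsilon,\phi(Z)\}$. If $\phi(Z)\le\varepsilon$, we are done. Otherwise $\alpha\le\phi(Z)\le Z/4$, so $z\ge Z/4$ by (3.6). By (2.3), a further $\lceil CZ^{-1}\ln(\phi(Z)/\varepsilon)\rceil$ iterations of $T$ give error $C\varepsilon$.

If $Z\le\sqrt\varepsilon$, then $\phi(Z)/\varepsilon\le\sqrt2\,Z\Lambda$. If $Z>\sqrt\varepsilon$, then $Z\Lambda\ge\varepsilon^{-1/4}$. In both cases
$$\ln(\phi(Z)/\varepsilon)\le4\ln(1+Z\Lambda),$$
and (3.7) bounds the cost by $C\Psi(\Gamma)$.

*Removing the assumption $z\le z_0$.* Run the procedure with the budget just established. If it is undefined or exceeds that budget, take $0$ as its output. Project the output onto $\mathbb B$, and apply $T$ a further $\lceil C\ln(1/\varepsilon)\rceil$ times. If $z\le z_0$, these operations do not increase the error. If $z>z_0$, they achieve the required accuracy by (2.3). □

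## 4. A lower bound using hidden coordinates

Let $\mathcal X=\mathbb R\times\mathcal U$ be infinite-dimensional, and write $x=(a,u)$. Methods now have all the information allowed in Theorem 1(b).

**Lemma 7.** *Let $N(a,u)=(N_0(a,u),\,b(a,u)u)$ satisfy (2.2), where $b$ is scalar and $b\le1$ on $\mathbb B$. Let $0<\delta\le\eta_0$ and $0\le\gamma\le1$. Suppose that $b\ge1-\gamma$ at every point of $\mathbb B$ where*
$$\|u\|\le\delta,\qquad \mu\big(a-N_0(a,u)\big)\ge\eta_0-\delta^2/\eta_0.\tag{4.1}$$
*Then for each randomized method with $n\ge1$ evaluations there is an $M$-Lipschitz $H:\mathcal X\to\mathcal X$, with $\|H(0)\|=\eta_0$, for which the error is at least*
$$\tfrac13M\delta\,(1+\gamma/M)^{-2n}$$
*with probability at least $3/4$.*

*Proof.* Put
$$\tau=\frac{M\delta}{\sqrt{2n}},\qquad q_0=(1+\gamma/M)^{-1},\qquad \theta=\frac{\tau q_0^{2n}}{4n+2}.$$
Divide an orthonormal system in $\mathcal U$ into $2n$ blocks of $d$ vectors each. Choose $e_k$ uniformly from the $k$-th block, independently for $k=1,\dots,2n$. Define
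$$H(a,u)=\Big(\sqrt{\eta_0^2-\tau^2}+Ma,\ \ \tau e_1+M\sum_{k=1}^{2n-1}\big(\langle\Pi u,e_k\rangle-\theta\big)_+e_{k+1}\Big).$$
This map is $M$-Lipschitz, and $\|H(0)\|=\eta_0$.

At the solution, put $D=1-\mu b(x^\star)\ge M$. Then $u^\star=\sum u_k^\star e_k$, where
$$u_1^\star=\tau/D,\qquad u_{k+1}^\star=(M/D)(u_k^\star-\theta)_+ .$$
Thus $0\le u_k^\star\le\tau/M$, and $\|u^\star\|\le\delta$. The first coordinate of the equation gives the second condition in (4.1). Hence $D\le M+\mu\gamma\le1$, and
$$u_k^\star-\theta\ge\tau q_0^{2n}-(2n+1)\theta=\tfrac12\tau q_0^{2n}\qquad(1\le k\le2n).\tag{4.2}$$

Fix the random choices of the method. Let $H_j$ be obtained from $H$ by retaining only the terms with $k<j$. Simulate the method, answering its $j$-th query with $H_j$ in place of $H$. Denote its queries by $(a^{(j)},u^{(j)})$, and count its output as the query with $j=n+1$.

The vector $u^{(j)}$ depends only on $e_1,\dots,e_{j-1}$. For $k\ge j$, Bessel's inequality therefore gives
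$$\Pr\big(\langle\Pi u^{(j)},e_k\rangle\ge\theta\big)\le\frac1{\theta^2d}.$$
For $d$ large, with probability at least $3/4$ none of these events occurs. In that case $H=H_j$ near the $j$-th query, so the simulation is the true run. Applying (4.2) for $k=n+1,\dots,2n$, we get
$$\|u^{(n+1)}-u^\star\|\ge\|\Pi u^{(n+1)}-u^\star\|\ge\tfrac12\sqrt n\,\tau q_0^{2n}\ge\tfrac13M\delta q_0^{2n}.$$
Averaging over the random choices of the method gives one fixed $H$ with the required property. □

We now construct a potential for which Lemma 7 applies with $\delta=\phi(z)$ and $\gamma=O(z)$. From here on, $z$ is a free small parameter.

**Lemma 8.** *For all sufficiently small $z>0$ there is a $C^2$ function $\psi$ on $\mathcal X$ whose gradient $N=(N_0,bu)$ has the following properties, with absolute constants:*

1. *$N(0)=0$, $\|N'(x)\|\le\|x\|$, and $N'$ is $(C/z)$-Lipschitz;*
2. *$N_0(a,u)\ge a_+^2/2-Cz^2$ for $a\le1$;*
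3. *$0\le b\le1$, and $b(a,u)\ge(2\min\{a,1-2z\}-1)_+^3$ for $\|u\|\le\phi(z)$.*

*Proof.* Put $\delta=\phi(z)\le z$. Fix a smooth nondecreasing function $Q$ on $[0,\infty)$, with $|Q''|\le1$, which equals $t^2/2$ on $[0,1]$ and is constant on $[4,\infty)$. Set
$$q(\lambda,u)=\lambda^2Q(\|u\|/\lambda).$$
Its gradient in $u$ is a multiple of $u$ with coefficient in $[0,1]$, and this coefficient is $1$ when $\|u\|\le\lambda$. Moreover,
$$\|D_u^2q\|\le1,\qquad \|\partial_\lambda^iD_u^jq\|\le C\lambda^{2-i-j}\quad(i+j\le3).\tag{4.3}$$

Fix a smooth nondecreasing $\vartheta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$g(a)=6(2a-1)_+^2\,\vartheta\Big(\frac{1-a}z\Big),\qquad s(a)=z^2+\frac{\delta^2}{\max\{1-a,z\}}.$$
The function $s$ is $1$-Lipschitz, is constant for $a\ge1-z$, and satisfies $s\le2z$. Our choice of $\delta$ gives
$$\int_0^1s(a)\,da=z^2+\delta^2\big(1+\ln(1/z)\big)\le3z^2.\tag{4.4}$$

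The function $g$ has a Lipschitz derivative and vanishes outside $\mathcal I=[1/2,1-z]$. On $\mathcal I$ put $\lambda(a)=\sqrt{\delta^2+z^2(1-a)}$. There we have
$$0\le g\le6,\qquad |g'|\le\frac C{1-a},\qquad |g''|\le\frac C{z^2},$$
$$\delta\le\lambda\le2z,\qquad \lambda^2=(1-a)s,\qquad \lambda|\lambda'|=\frac{z^2}2,\qquad \lambda|\lambda''|=\lambda'^2\le1.$$
Define
$$\psi(a,u)=p(a)+\int_{\mathcal I\cap(-\infty,a]}g(t)\,q(\lambda(t),u)\,dt,$$
where
$$p''(a)=a_+\big(1-C_1s(a)\big),\qquad p(0)=p'(0)=0.$$
The absolute constant $C_1$ is chosen below, and $z$ is then taken so small that $C_1s\le1$.

Clearly $\nabla\psi(0)=0$. Property 2 follows from (4.4) and $gq\ge0$. Property 3 follows from $\lambda\ge\delta$ by integrating $g$.

Next, $\|\psi_{uu}\|\le\int_{-\infty}^ag\le a_+$. For $a\notin\mathcal I$, the Hessian is block diagonal and has norm at most $a_+$. For $a\in\mathcal I$, estimates (4.3) give
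$$\|\psi_{uu}\|\le2a-1,\qquad \|\psi_{au}\|^2\le C(1-a)s,\qquad |\psi_{aa}-p''|\le Cs,$$
with $C$ independent of $C_1$. For $v=(v_0,v')$, the mixed term of $\psi''(v,v)$ is therefore at most $Csv_0^2+(1-a)\|v'\|^2$ in absolute value. Hence
$$|\psi''(v,v)|\le\big(a-C_1as+2Cs\big)v_0^2+a\|v'\|^2.$$
Taking $C_1=4C$ gives $\|\psi''(x)\|\le a\le\|x\|$.

It remains to bound the third derivatives. The estimates above show that $\psi_{aaa}$, $\psi_{aau}$ and $\psi_{auu}$ are bounded by an absolute constant, except at finitely many values of $a$, across which the Hessian is continuous. Finally,
$$\|\psi_{uuu}\|\le C\int_{\mathcal I}\frac{dt}{\lambda(t)}\le\frac Cz\int_{1/2}^1\frac{dt}{\sqrt{1-t}}\le\frac Cz.$$
This proves property 1. □

*Proof of Theorem 1(b).* First apply Lemma 7 with $N=0$, $\gamma=1$ and $\delta=\eta_0\ge\mu(1-\Delta)/2$. For small $\varepsilon$, it gives
$$n\ge c\ln(1/\varepsilon).\tag{4.5}$$

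Next put $\Theta=\min\{\Gamma,\Lambda\}$ and $z=C_2/\Theta$, with $C_2$ large. Suppose that $z\le z_1$, where $z_1>0$ is sufficiently small in terms of $M$. Then $z\ge\Delta$, and the potential of Lemma 8 has a $\kappa$-Lipschitz Hessian. Also $\delta=\phi(z)\le\mu/4\le\eta_0$.

Condition (4.1) and Lemma 8(2) imply
$$a-a_+^2/2\ge\tfrac12-Cz^2.$$
Hence $a\ge1-Cz$, and Lemma 8(3) gives $b\ge1-Cz$. Lemma 7 now yields
$$\varepsilon\ge c\,\phi(z)\,e^{-Cnz},$$
with constants independent of $C_2$. Since $z\ge1/\Lambda\ge\varepsilon$, we have $\phi(z)/\varepsilon\ge z\Lambda$. For $C_2$ large enough, it follows that
$$n\ge\frac cz\ln\frac{2\Lambda}\Theta\ge c\,\Psi(\Theta)\ge c\,\Psi(\Gamma),$$
where the last step uses (2.1).

If instead $z>z_1$, then $\Theta$ is bounded in terms of $M$. For small $\varepsilon$ this means that $\Gamma$ is bounded, and (4.5) suffices. □

## 5. Special cases and applications

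**Example 1: the modified Newton method.** On $\mathbb R$, take $x_0=0$ and
$$G(x)=x-\tfrac12Lx^2,\qquad F(x)=G(x)-Mx-\eta.$$
Conditions (1.3)–(1.7) hold for every $K\ge L$. If $2L\eta=(1-M)^2$, the relative errors $z_n=1-x_n/R$ of (1.2) satisfy
$$z_{n+1}=z_n-\frac{\mu z_n^2}{2(M+\mu z_n)}.$$
They decrease to $0$, and $1/z_{n+1}-1/z_n\to\mu/(2M)$. Thus (1.2) needs asymptotically $2M/(\mu\varepsilon)$ steps. For $K=L$, Theorem 1 reduces this to $C\ln(1/\varepsilon)$ on the whole class.

If $2L\eta>(1-M)^2$, the same equation has no solution. This includes $\eta=.17$, $L=2.51$, $K=3.02$, $M=.1$, which are reported in [1, Example 1] to satisfy hypotheses (3.5)–(3.6) of that paper. That alternative in [1, Theorem 6] therefore does not guarantee a solution as stated. Our proofs do not use it.

**Example 2: hypothesis (1.7) cannot be omitted.** Let $\Delta=0$ and
$$N(a,u)=\big(\tfrac12(a^2-\|u\|^2),\ au\big).$$
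The map $N'$ is linear in $x$, and
$$\|N'(x)v\|^2=a^2\|v\|^2+\langle u,v'\rangle^2+v_0^2\|u\|^2\le\|x\|^2\|v\|^2.$$
Hence we may take $K=L$, although $N'$ is not self-adjoint. Condition (4.1) implies $b=a\ge1-C\delta$. Lemma 7 with $\delta=c/n$ then gives error at least $c/n$ for every method.

**Example 3: a boundary value problem.** Consider
$$-y''=\varphi(y)+m|y'|+f,\qquad y(0)=y(1)=0,$$
where $0\ne f\in L^2(0,1)$ and $0<|m|<\pi$. Assume that $\varphi(0)=0$, that $|\varphi'(t)|\le l|t|$, and that $\varphi'$ is $k$-Lipschitz, with $0<l\le k$. On $H_0^1(0,1)$, with norm $\|y'\|_2$, define
$$\langle G(y),v\rangle=\int_0^1\big(y'v'-\varphi(y)v\big),\qquad \langle(F-G)(y),v\rangle=-\int_0^1\big(m|y'|+f\big)v.$$
Then $G'(0)=I$ and (1.7) holds. The inequalities $\|v\|_\infty\le\frac12\|v'\|_2$ and $\|v\|_2\le\pi^{-1}\|v'\|_2$ give
$$\eta=\frac{\|f\|_2}\pi,\qquad M=\frac{|m|}\pi,\qquad L=\frac l{2\pi^2},\qquad K=\frac k{2\pi^2}.$$
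Thus $C(k/l)\ln(1/\varepsilon)$ evaluations suffice, uniformly in the closed region $l\|f\|_2\le\pi(\pi-|m|)^2$. Each evaluation is one linear Dirichlet solve for $-y''$.

## Conclusion

For equations in infinite-dimensional real Hilbert space satisfying (1.3)–(1.7), with $0<M<1$ and $2L\eta\le(1-M)^2$, the optimal number of evaluations for small $\varepsilon$ has order $\Psi(\Gamma)$, uniformly in $\eta$, $L$ and $K$. The center–Lipschitz constant determines the solvability region, while the ratio $K/L$ determines the cost on its boundary. The constants in the upper bound are large, and no attempt has been made to optimize them or their dependence on $M$.
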